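\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Two-step Fixed-point Proximity Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-step fixed-point proximity scheme of Li, Xu and Zhang solves multi-block separable convex problems whenever its three matrices satisfy a requirement called Condition-M. Existing analyses of such schemes bound a cross term between consecutive steps and absorb the result in a corrected Lyapunov function. We give a proof in which no such term arises. We attach a companion point to each iterate, and show that the sum of the squared distances from these two points to any primal-dual solution does not increase. The reason is that the change in this sum is an affine function of the reference point, and its sign at the new iterate can be read off from Condition-M. The same inequality gives the known $O(\frac1k)$ rates, in the ergodic sense and for the partial primal-dual gap, and an $o(\frac1k)$ rate for the squared length of the last step.
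\end{abstract}

\section{Introduction}
This paper concerns linearly constrained convex programs whose objective splits over $s$ blocks of variables,
\begin{equation}\label{model}
\min\Big\{\sum_{i=1}^s f_i(x_i):\ \sum_{i=1}^s A_ix_i=b,\ x_i\in\R^{n_i}\Big\}.
\end{equation}
The data are proper lower semicontinuous convex functions $f_i:\R^{n_i}\to\R\cup\{+\infty\}$, matrices $A_i\in\R^{m\times n_i}$ and a vector $b\in\R^m$. We write $n:=\sum_i n_i$, $x:=(x_1,\dots,x_s)$, $f(x):=\sum_i f_i(x_i)$ and $A:=[A_1\ \cdots\ A_s]$. The two standing assumptions of \cite{LXZ} are kept throughout: problem \eqref{model} has a solution, and $b\in A(\mathrm{ri}(\mathrm{dom}\,f))$, where $\mathrm{ri}$ denotes the relative interior.

Such models are common in imaging. For instance, the dual of the sparse MRI model treated in \cite{LXZ} has three blocks. With three or more blocks, the alternating direction method of multipliers (ADMM) can diverge \cite{CHYY}. One remedy is to follow each Gauss--Seidel sweep by a correction step \cite{HTY}. Li, Xu and Zhang \cite{LXZ} found another, in which the blocks not yet updated are extrapolated from the last two iterates. Their algorithms are instances of a two-step scheme, and their main theorem states that this scheme converges under Condition-M. They deduce it from the convergence theory of weakly firmly nonexpansive operators developed in \cite{LSXZ}.

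Later work offers direct routes to the theorem. The scheme has the form of the forward-reflected-backward method of Malitsky and Tam \cite{MT}, a relative of Popov's method \cite{Popov}, although here the two operators being split need not be monotone separately. It is a special case of the momentum-corrected method of Morin, Banert and Giselsson, whose argument \cite[Lemma 3.1 and Theorem 3.1]{MBG} is the simplest earlier proof we know and the closest to ours. Recently, Li, Sun, Wang, Zhang and Zhao \cite[Lemma 4.3]{LSWZZ} showed that, for an affine forward operator, the forward-reflected-backward map on pairs of consecutive iterates is nonexpansive in a suitable coupled seminorm. The proofs in \cite{MT,MBG} both meet an inner product involving two consecutive steps. They split it by Young's inequality and add a compensating term to the Lyapunov function.

The contributions of the present paper are as follows. First, we prove the convergence theorem of \cite{LXZ}, at full strength, without estimating any such inner product. We pair the current iterate with a companion point, chosen so that Condition-M says directly that the new pair is closer to the new iterate than the old pair was. Monotonicity then transfers this comparison from the new iterate to any solution. The transfer is the idea behind the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}. What is new, to our knowledge, is the companion point that makes it applicable to a two-step scheme. Second, we obtain both rate theorems of \cite{LXZ} from the same inequality, and replace the best step by the last step in one of them. Third, we note that the well-definedness assumed in \cite{LXZ} is automatic. Apart from elementary properties of proximity operators and Banach's fixed-point theorem, the only result we quote is the existence of Lagrange multipliers.

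Sections \ref{sec:char} and \ref{sec:scheme} restate the problem and the scheme as inclusions, in the standard way. The convergence proof is in Section \ref{sec:conv}, followed by a comparison with earlier arguments. Section \ref{sec:rate} treats the rates, Section \ref{sec:alg} specializes the results to the Gauss--Seidel algorithms, and Section \ref{sec:concl} concludes.

\section{A Characterization of Solutions by a Monotone Inclusion}\label{sec:char}
This section fixes the notation and collects the facts about problem \eqref{model} that we need.

For a symmetric positive definite matrix $H$, let $\ip{u}{v}_H:=\ip{u}{Hv}$ and $\|u\|_H:=\ip{u}{u}_H^{1/2}$. The Euclidean norm and the spectral norm are both written $\|\cdot\|_2$. If $\varphi$ is proper, lower semicontinuous and convex, then $\prox_{\varphi,H}(u)$ is the unique minimizer of $\varphi+\frac12\|\cdot-u\|_H^2$, and
\begin{equation}\label{eq:prox}
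p=\prox_{\varphi,H}(u)\quad\Longleftrightarrow\quad H(u-p)\in\partial\varphi(p).
\end{equation}
The operator $\prox_\varphi:=\prox_{\varphi,I}$ is nonexpansive in the Euclidean norm.

For $v=(x,y)\in\R^n\times\R^m$, set
\[
\Phi(v):=f(x)+\ip{b}{y},\qquad
S_A:=\begin{bmatrix}0&-A^\top\\ A&0\end{bmatrix},\qquad
F(v):=\partial\Phi(v)-S_Av .
\]
Thus $v$ is a zero of $F$, that is $0\in F(v)$, exactly when $-A^\top y\in\partial f(x)$ and $Ax=b$.

\begin{lemma}\label{lem:F}
The operator $F$ has the following properties.
\begin{itemize}
\item[(i)] It is monotone: $\ip{g-g'}{v-v'}\ge0$ whenever $g\in F(v)$ and $g'\in F(v')$.
\item[(ii)] Its graph is closed.
\item[(iii)] It has a zero, and the $x$-component of every zero solves \eqref{model}.
\end{itemize}
\end{lemma}
\begin{proof}
The inclusion $g\in F(v)$ means that
\begin{equation}\label{eq:subgrad}
\Phi(u)\ge\Phi(v)+\ip{g+S_Av}{u-v}\qquad\text{for all }u\in\R^{n+m}.
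\end{equation}
Adding two such inequalities gives (i), because $S_A$ is skew-symmetric. Since $\Phi$ is lower semicontinuous, \eqref{eq:subgrad} is preserved under limits in $(v,g)$, which gives (ii).

Let $x^*$ solve \eqref{model}. The optimal value is finite and some feasible point lies in $\mathrm{ri}(\mathrm{dom}\,f)$. Under these conditions the Lagrange multiplier theorem \cite[Corollary 28.2.2]{Rock} provides $y^*$ with $f(x)+\ip{y^*}{Ax-b}\ge f(x^*)$ for all $x$. As $b=Ax^*$, the point $(x^*,y^*)$ is a zero of $F$. Conversely, if $(x,y)$ is a zero and $Ax'=b$, then $f(x')\ge f(x)-\ip{y}{Ax'-Ax}=f(x)$.
\end{proof}

\section{The Two-step Iterative Scheme}\label{sec:scheme}
We now recall the scheme of \cite{LXZ} and express it through $F$.

Given positive numbers $\alpha_1,\dots,\alpha_s,\beta$, let
\[
R:=\mathrm{diag}\Big(\frac{\beta}{\alpha_1}I_{n_1},\dots,\frac{\beta}{\alpha_s}I_{n_s},\frac1\beta I_m\Big),
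\qquad E:=I+R^{-1}S_A,\qquad \T:=\prox_{\Phi,R}.
\]
The minimization defining $\T$ separates over the blocks, so that
\[
\T(x,y)=\big(\prox_{\frac{\alpha_1}{\beta}f_1}(x_1),\dots,\prox_{\frac{\alpha_s}{\beta}f_s}(x_s),\,y-\beta b\big).
\]
Let $M_0,M_1,M_2$ be square matrices of order $n+m$. From arbitrary points $v^0,v^1$, the scheme generates $v^k=(x^k,y^k)$ by
\begin{equation}\label{scheme}
v^{k+1}=\T\big((E-R^{-1}M_0)v^{k+1}+R^{-1}M_1v^k+R^{-1}M_2v^{k-1}\big),\qquad k\ge1.
\end{equation}

By \eqref{eq:prox}, the equation $v=\T(Ev+R^{-1}g)$ is equivalent to $g\in F(v)$. Hence the fixed-points of $\T\circ E$ are the zeros of $F$. For the same reason, with
\begin{equation}\label{def:g}
g^{k+1}:=M_1v^k+M_2v^{k-1}-M_0v^{k+1},
\end{equation}
scheme \eqref{scheme} is equivalent to
\begin{equation}\label{incl}
g^{k+1}\in F(v^{k+1}),\qquad k\ge1.
\end{equation}

\section{Convergence Analysis of the Two-step Scheme}\label{sec:conv}
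This section proves the main theorem. Its hypothesis is the following condition from \cite{LSXZ,LXZ}.

\begin{definition}[Condition-M]
The matrices $M_0,M_1,M_2$ satisfy Condition-M if $M_0=M_1+M_2$, the matrix $H:=M_0+M_2$ is symmetric positive definite, and
\[
\sigma:=2\|H^{-1/2}M_2H^{-1/2}\|_2<1.
\]
\end{definition}

Put $Q:=2H^{-1}M_2$. Its operator norm with respect to $\|\cdot\|_H$ is $\|H^{1/2}QH^{-1/2}\|_2=\sigma$. For $k\ge1$, we define the \emph{companion} $w^k$ of $v^k$, and the squared distance $D_k(v)$ from the pair $(v^k,w^k)$ to $(v,v)$, by
\begin{equation}\label{def:w}
w^k:=v^k+Q(v^{k-1}-v^k),\qquad D_k(v):=\|v^k-v\|_H^2+\|w^k-v\|_H^2 .
\end{equation}
The next lemma is purely algebraic, and does not assume that the sequence comes from the scheme.

\begin{lemma}\label{lem:key}
Suppose that Condition-M holds. Let $\{v^k:k\ge0\}$ be any sequence in $\R^{n+m}$, with $g^{k+1}$, $w^k$ and $D_k$ given by \eqref{def:g} and \eqref{def:w}. Then, for all $k\ge1$ and $v\in\R^{n+m}$,
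\begin{equation}\label{key}
D_k(v)-D_{k+1}(v)\ \ge\ (1-\sigma^2)D_k(v^{k+1})+4\ip{g^{k+1}}{v^{k+1}-v}.
\end{equation}
\end{lemma}
\begin{proof}
The inequality holds at $v=v^{k+1}$, because
\begin{equation}\label{contract}
D_{k+1}(v^{k+1})=\|Q(v^k-v^{k+1})\|_H^2\le\sigma^2D_k(v^{k+1}).
\end{equation}
Both of its sides are affine in $v$, so it remains to see that they have the same gradient. Since $H(v^k+w^k)=2(M_0v^k+M_2v^{k-1})$ and $M_0-M_2=M_1$, we have
\begin{equation}\label{sum}
H(v^k+w^k)-H(v^{k+1}+w^{k+1})=2g^{k+1}.
\end{equation}
Hence the left side of \eqref{key} has gradient $-4g^{k+1}$, as does the right side.
\end{proof}

The convergence theorem of \cite[Section 4]{LXZ} now follows.

\begin{theorem}\label{thm:main}
Let $\alpha_1,\dots,\alpha_s,\beta>0$, and let $\{v^k\}$ satisfy \eqref{scheme} with arbitrary $v^0,v^1$. If $M_0,M_1,M_2$ satisfy Condition-M, then $\{v^k\}$ converges to a fixed-point of $\T\circ E$, and $\{x^k\}$ converges to a solution of problem \eqref{model}.
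\end{theorem}
\begin{proof}
Let $v^*$ be any zero of $F$; one exists by Lemma \ref{lem:F}. By \eqref{incl} and monotonicity, the inner product in \eqref{key} is nonnegative at $v=v^*$. Therefore
\begin{equation}\label{fejer}
D_k(v^*)-D_{k+1}(v^*)\ge(1-\sigma^2)D_k(v^{k+1}).
\end{equation}
So $D_k(v^*)$ is nonincreasing, $\{v^k\}$ is bounded, and $D_k(v^{k+1})\to0$. In particular $v^k-v^{k+1}\to0$. It follows that $w^k-v^k\to0$ and, since $M_0=M_1+M_2$, that $g^k\to0$.

Choose a subsequence $v^{k_j}\to\hat v$. The graph of $F$ is closed, so $\hat v$ is a zero of $F$, and \eqref{fejer} applies with $v^*=\hat v$. The sequence $D_k(\hat v)$ is thus nonincreasing, and it tends to $0$ along $k_j$. Hence $D_k(\hat v)\to0$ and $v^k\to\hat v$. As a zero of $F$, the limit is a fixed-point of $\T\circ E$, and its $x$-component solves \eqref{model}.
\end{proof}

In \cite{LXZ} it is also assumed that \eqref{scheme} has a unique solution $v^{k+1}$. The proof above does not use this assumption, which in fact always holds (compare \cite[Proposition 3.1]{MBG}).

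\begin{proposition}\label{prop:wd}
Under Condition-M, equation \eqref{scheme} has exactly one solution $v^{k+1}$ for any given $v^k,v^{k-1}$.
\end{proposition}
\begin{proof}
Let $B:=M_0-S_A$ and $c:=M_1v^k+M_2v^{k-1}$. For the unknown $p=v^{k+1}$, inclusion \eqref{incl} reads $c-Bp\in\partial\Phi(p)$. For any $t>0$, this is equivalent to $p=\prox_{t\Phi}((I-tB)p+tc)$. Since
\[
\ip{u}{Bu}=\|u\|_H^2-\tfrac12\ip{u}{Qu}_H\ge\tfrac12\|u\|_H^2,
\]
we have $\|I-tB\|_2^2\le1-t\lambda_{\min}(H)+t^2\|B\|_2^2<1$ for small $t>0$. Banach's fixed-point theorem then applies.
\end{proof}

We end the section with three remarks, none of which is needed for the proofs.

\medskip\noindent\textbf{Why the companion works.}
Put $z^k:=(v^k,w^k)$ and $p^k:=(v^{k+1},v^{k+1})$, and use the $H$-inner product in each factor. In the spirit of Pierra's product space \cite{Pierra}, define the monotone operator $\mathbf F(v,v):=\{(a,a'):\frac12H(a+a')\in F(v)\}$, with empty values off the diagonal. Then \eqref{incl}, \eqref{sum} and \eqref{contract} say that
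\[
z^k-z^{k+1}\in\mathbf F(p^k),\qquad \|z^{k+1}-p^k\|\le\sigma\|z^k-p^k\|.
\]
This is one step of the hybrid proximal extragradient method \cite{SS}. The two-step scheme is therefore a one-step inexact proximal point method on pairs, and the norm bound in Condition-M is its relative error criterion $\sigma<1$. Inequality \eqref{fejer} is the usual Fej\'er inequality of that method.

\medskip\noindent\textbf{Comparison with the closest proof.}
Let $\xi^k:=\frac12(v^k+w^k)$ and $L:=\sigma/2$. Specialized to \eqref{scheme}, the argument of \cite{MBG} uses the function
\[
\|\xi^k-v^*\|_H^2+L(1-L)\|v^k-v^{k-1}\|_H^2 .
\]
Ours is related to it, since $\frac12D_k(v^*)=\|\xi^k-v^*\|_H^2+\frac14\|Q(v^k-v^{k-1})\|_H^2$. The result of \cite{MBG} is more general, as it allows Hilbert spaces, nonlinear kernels and a cocoercive term. Even after specialization, however, its descent inequality takes a four-point identity, Young's inequality with a weight tuned to $L$ (the case $L=0$ being separate), the norm bound at two consecutive indices, and a regrouping that produces the coefficient $L(1-L)$. Keeping the two points, instead of their midpoint, replaces these steps by the single estimate \eqref{contract}.

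\medskip\noindent\textbf{The bound $\sigma<1$ cannot be relaxed to $\sigma\le1$.}
Take $f=0$, $A=0$, $b=0$, $M_0=M_2=\frac12I$ and $M_1=0$. Then $\sigma=1$ and the scheme reads $v^{k+1}=v^{k-1}$, which does not converge unless $v^0=v^1$.

\section{Convergence Rate of the Two-step Scheme}\label{sec:rate}
This section derives the rates of \cite[Section 5]{LXZ} from Lemma \ref{lem:key}. The hypotheses of Theorem \ref{thm:main} are assumed throughout.

\subsection{Ergodic and Last-step Rates}
It is proved in \cite{LXZ} that the mean of the first $k$ squared step lengths is $O(\frac1k)$, and that their minimum is $o(\frac1k)$. The next theorem contains both statements, since $\|\cdot\|_H$ and $\|\cdot\|_2$ are equivalent. Its proof compares the sequence with its own shift, a device familiar from the analysis of ADMM \cite{HY,DLPY}. The nonexpansiveness established in \cite[Lemma 4.3]{LSWZZ} yields a monotonicity of the same kind in a different norm.

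\begin{theorem}\label{thm:step}
For every zero $v^*$ of $F$ and every $k\ge1$,
\[
\frac1k\sum_{i=1}^k\|v^{i+1}-v^i\|_H^2\le\frac{D_1(v^*)}{(1-\sigma^2)\,k},
\qquad
\|v^{k+1}-v^k\|_H^2\le\frac{1+\sigma}{1-\sigma}\cdot\frac{D_1(v^*)}{k}.
\]
Moreover, $\|v^{k+1}-v^k\|_H^2=o(\frac1k)$.
\end{theorem}
\begin{proof}
Summing \eqref{fejer} gives $\sum_{i\ge1}D_i(v^{i+1})\le D_1(v^*)/(1-\sigma^2)$, which implies the first bound. Let
\[
\delta_k:=\|v^{k+1}-v^k\|_H^2+\|w^{k+1}-w^k\|_H^2 .
\]
The triangle inequality for pairs, through the point $(v^{k+1},v^{k+1})$, and \eqref{contract} give $\delta_k\le(1+\sigma)^2D_k(v^{k+1})$. Hence $\sum_{i\ge1}\delta_i\le\frac{1+\sigma}{1-\sigma}D_1(v^*)$.

Now apply Lemma \ref{lem:key} to the sequence $\{v^{k+1}-v^k:k\ge0\}$, at $v=0$. The vectors $w^k$ and $g^{k+1}$ depend linearly on the sequence, so
\[
\delta_k-\delta_{k+1}\ge4\ip{g^{k+2}-g^{k+1}}{v^{k+2}-v^{k+1}}\ge0,\qquad k\ge1,
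\]
by the monotonicity of $F$. Thus $k\delta_k\le\sum_{i\ge1}\delta_i$, which gives the second bound, and $\frac k2\delta_k\le\sum_{i>k/2}\delta_i\to0$.
\end{proof}

\subsection{Partial Primal-dual Gap Rate}
Let $\mathcal L(x,y):=f(x)+\ip{y}{Ax-b}$. For $v=(x,y)\in\mathrm{dom}\,\Phi$ and $v'=(x',y')\in\R^{n+m}$, set
\[
G(v,v'):=\mathcal L(x,y')-\mathcal L(x',y)=\Phi(v)-\Phi(v')+\ip{v'}{S_Av}.
\]
The partial primal-dual gap \cite{CP} over bounded sets $B_1\subseteq\R^n$ and $B_2\subseteq\R^m$ is
\[
\mathcal G_{B_1\times B_2}(v):=\sup\{G(v,v'):v'\in B_1\times B_2\}.
\]

\begin{theorem}\label{thm:gap}
Let $\bar v_K:=\frac1K\sum_{k=2}^{K+1}v^k$. For all $K\ge1$ and $v\in\R^{n+m}$,
\begin{equation}\label{gap}
G(\bar v_K,v)\le\frac{D_1(v)}{4K}\le\frac{\frac34\|v^1-v\|_H^2+\frac{\sigma^2}{2}\|v^1-v^0\|_H^2}{K}.
\end{equation}
Consequently, $\mathcal G_{B_1\times B_2}(\bar v_K)\le C/K$ with a constant $C$ independent of $K$.
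\end{theorem}
\begin{proof}
We may assume $v\in\mathrm{dom}\,\Phi$, since otherwise $G(\bar v_K,v)=-\infty$. By \eqref{incl}, \eqref{eq:subgrad} and the skew-symmetry of $S_A$, followed by \eqref{key},
\[
G(v^{k+1},v)\le\ip{g^{k+1}}{v^{k+1}-v}\le\tfrac14\big(D_k(v)-D_{k+1}(v)\big).
\]
Averaging over $k=1,\dots,K$ and using the convexity of $G(\cdot,v)$ gives the first inequality in \eqref{gap}. The second follows from $\|w^1-v\|_H^2\le2\|v^1-v\|_H^2+2\sigma^2\|v^1-v^0\|_H^2$. Finally, $D_1$ is bounded on $B_1\times B_2$.
\end{proof}

The corresponding estimate in \cite{LXZ} is the outer inequality of \eqref{gap} with $\sigma^2$ replaced by $1$.

\section{Specific Algorithms}\label{sec:alg}
For completeness, we check that the implicit, explicit and hybrid Gauss--Seidel algorithms of \cite[Section 6]{LXZ} are covered. The algorithms and the choice of matrices are taken from that paper.

Fix $\theta_1,\dots,\theta_s\in\{0,1\}$ and consider
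\begin{equation}\label{alg}
\begin{cases}
x_j^{k+1}=\prox_{\frac{\alpha_j}{\beta}f_j}\big(x_j^k-\frac{\alpha_j}{\beta}A_j^\top(y^k+\beta\rho_j^k)\big),\quad j=1,\dots,s,\\[2pt]
y^{k+1}=y^k+\beta(Ax^{k+1}-b),
\end{cases}
\end{equation}
where
\[
\rho_j^k:=\sum_{i<j}A_ix_i^{k+1}+A_j\big(\theta_jx_j^k+(1-\theta_j)x_j^{k+1}\big)+\sum_{i>j}A_i(2x_i^k-x_i^{k-1})-b .
\]
The update of block $j$ is implicit if $\theta_j=0$ and explicit if $\theta_j=1$. The fully explicit method is called 2SFPPA in \cite{LXZ}. Let $U$ be the block matrix whose $(j,i)$ block is $A_j^\top A_i$ for $i>j$ and zero otherwise.

\begin{theorem}
Suppose that $1/\alpha_j>\theta_j\|A_j\|_2^2+2\|U\|_2$ for every $j$. Then, for any $\beta>0$ and any $v^0,v^1$, algorithm \eqref{alg} defines a unique sequence, and the conclusions of Theorems \ref{thm:main}, \ref{thm:step} and \ref{thm:gap} hold for it.
\end{theorem}
\begin{proof}
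Let $H_j:=\beta(\alpha_j^{-1}I-\theta_jA_j^\top A_j)$, and set
\[
H:=\mathrm{diag}(H_1,\dots,H_s,\beta^{-1}I),\quad M_2:=\mathrm{diag}(\beta U,0),\quad M_0:=H-M_2,\quad M_1:=H-2M_2 .
\]
By hypothesis, $\mu:=\min_j(\alpha_j^{-1}-\theta_j\|A_j\|_2^2)>2\|U\|_2$. Hence $H$ is positive definite and $\sigma\le2\|U\|_2/\mu<1$, so Condition-M holds. The last block of \eqref{incl} is the update of $y$ in \eqref{alg}. Its $j$-th block is
\[
H_j(x_j^k-x_j^{k+1})+\beta\sum_{i>j}A_j^\top A_i(x_i^{k+1}-2x_i^k+x_i^{k-1})-A_j^\top y^{k+1}\in\partial f_j(x_j^{k+1}).
\]
After substituting for $y^{k+1}$, the left side becomes $\frac{\beta}{\alpha_j}(x_j^k-x_j^{k+1})-A_j^\top(y^k+\beta\rho_j^k)$. By \eqref{eq:prox}, the inclusion is then the update of $x_j$. Thus \eqref{alg} is equivalent to \eqref{scheme}, and Proposition \ref{prop:wd} and the three theorems apply.
\end{proof}

\section{Conclusions}\label{sec:concl}
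Pairing each iterate $v^k$ with the companion $v^k+2H^{-1}M_2(v^{k-1}-v^k)$ turns the two-step fixed-point proximity scheme into a Fej\'er monotone iteration. The analysis then rests on inequality \eqref{key}, which is verified at one point and extends to all others because both sides are affine with the same gradient. Taken at a solution, it gives convergence and the ergodic rate. Taken at an arbitrary point, it bounds the partial primal-dual gap. Applied to the sequence of steps, it gives the last-step rate.

\begin{thebibliography}{99}

\bibitem{CP}
A.~Chambolle and T.~Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

\bibitem{CHYY}
C.~Chen, B.~He, Y.~Ye, and X.~Yuan, \emph{The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent}, Math. Program., 155 (2016), pp.~57--79.

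\bibitem{DLPY}
W.~Deng, M.-J.~Lai, Z.~Peng, and W.~Yin, \emph{Parallel multi-block ADMM with $o(1/k)$ convergence}, J. Sci. Comput., 71 (2017), pp.~712--736.

\bibitem{HTY}
B.~He, M.~Tao, and X.~Yuan, \emph{Alternating direction method with Gaussian back substitution for separable convex programming}, SIAM J. Optim., 22 (2012), pp.~313--340.

\bibitem{HY}
B.~He and X.~Yuan, \emph{On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers}, Numer. Math., 130 (2015), pp.~567--577.

\bibitem{LSWZZ}
J.~Li, D.~Sun, H.~Wang, L.~Zhang, and W.~Zhao, \emph{Accelerated reflected splitting with degenerate preconditioning for monotone inclusions}, arXiv:2611.36293, 2026.

\bibitem{LSXZ}
Q.~Li, L.~Shen, Y.~Xu, and N.~Zhang, \emph{Multi-step fixed-point proximity algorithms for solving a class of optimization problems arising from image processing}, Adv. Comput. Math., 41 (2015), pp.~387--422.

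\bibitem{LXZ}
Q.~Li, Y.~Xu, and N.~Zhang, \emph{Two-step fixed-point proximity algorithms for multi-block separable convex problems}, arXiv:1601.01852, 2016.

\bibitem{MT}
Y.~Malitsky and M.~K.~Tam, \emph{A forward-backward splitting method for monotone inclusions without cocoercivity}, SIAM J. Optim., 30 (2020), pp.~1451--1472.

\bibitem{MBG}
M.~Morin, S.~Banert, and P.~Giselsson, \emph{Nonlinear forward-backward splitting with momentum correction}, Set-Valued Var. Anal., 31 (2023). Statement numbers refer to arXiv:2112.00481.

\bibitem{Pierra}
G.~Pierra, \emph{Decomposition through formalization in a product space}, Math. Program., 28 (1984), pp.~96--115.

\bibitem{Popov}
L.~D.~Popov, \emph{A modification of the Arrow--Hurwicz method for search of saddle points}, Math. Notes, 28 (1980), pp.~845--848.

\bibitem{Rock}
R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, NJ, 1970.

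\bibitem{SS}
M.~V.~Solodov and B.~F.~Svaiter, \emph{A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal., 7 (1999), pp.~323--345.

\end{thebibliography}
\end{document}
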